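# Memoryless Strategies in Stochastic Games with Many Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Majumdar proved that pure memoryless strategies are optimal in two-level stochastic games with a discounted upper level and a reachability lower level. We extend their theorem to general payoffs. We consider finite turn-based games in which each action draws a colour and a successor at random. A bounded Borel payoff is *positional* if the maximizer has a pure memoryless optimal strategy in all such games. We prove that any positional payoff on the upper level, combined with any shift-invariant positional payoff on the lower level, is positional. Nothing is assumed about the strategies that the minimizer needs. It follows that a finite hierarchy of shift-invariant payoffs is positional if and only if each level is. If the upper payoff needs a fixed finite automaton over the colours as memory, then the same automaton suffices in the two-level game.

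## 1 Introduction

A controller often works with several clocks. A plant may be judged by its sequence of completed orders, while each order takes an unpredictable number of machine steps. If production stalls for good, the performance of the machines during the stall is what remains to be judged. Each time scale then has its own objective, evaluated only on its own steps. The question is whether simple strategies for each time scale give simple strategies for the whole system.

Chatterjee and Majumdar [CM10] introduced two-level stochastic games for such situations. Their upper level is discounted and their lower level is a reachability game. Their main theorem gives both players pure memoryless optimal strategies, from which they derive an NP ∩ coNP bound. That bound has been superseded. Reading discounting as stopping turns these games into simple stochastic games, which can be solved in polynomial time by a result of OpenAI (see [Fea26]). Our subject is the theorem on strategies.

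Other hierarchies are known to have memoryless optimal strategies, for instance priority mean-payoff games [GZ10]. The closest general result concerns *submixing* payoffs, for which a shuffle of two sequences never pays more than both of them. Gimbert [Gim07] defined the hierarchical product of shift-invariant payoffs and showed that it preserves submixing. Gimbert and Kelmendi [GK23] proved that shift-invariant submixing payoffs are positional in stochastic games. Gimbert and Zielonka [GZ16] lift memoryless optimality from Markov decision processes to games, provided it holds for both players. These criteria leave gaps. The lim inf average [LL69] and Rabin conditions [CAH05] are positional, but a hierarchy containing both is in general neither submixing nor memoryless for the opponent.

For deterministic games, Kopczyński [Kop06] and Ohlmann [Ohl23] asked whether positionality survives the addition of uncoloured steps. Casares and Ohlmann [CO24] proved that it does for ω-regular objectives. Ohlmann proved closure under finite lexicographic products for prefix-independent objectives with a neutral letter. Sun [Sun26] avoids neutral letters in a theorem on unions by using blocks of at least two letters. These results do not cover expected payoffs, and Example 1 below shows that chance creates a new obstruction.

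Our main result, Theorem 2, is that **every** positional upper payoff, combined with **every** shift-invariant positional lower payoff, is positional in finite stochastic games. The theorem of [CM10] is the case of a discounted upper payoff and a constant lower payoff. Except in a degenerate case, positionality of the two levels is also necessary. The result extends to any finite number of shift-invariant lower levels, and to upper payoffs with a fixed finite memory.

The difficulty is that both players and chance may move many times between two upper steps, whereas the hypothesis on the upper payoff allows one decision per colour. We compress the lower level to a finite table and let the players announce their decisions in advance. This removes memory at any state that cannot occur in two consecutive stages. To treat all other states, we add a three-valued clock that the opponent must change at every stage. Two clock values must then lead to the same decision, and the opponent can alternate between them.

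We use four known techniques: splitting the actions of one state [Gim07, GZ16], value classes [CJH04, GH10], end components [dA97], and Martin's auxiliary game [Mar98].

## 2 Definitions

**Game graphs.** A *game graph* over a set $C$ of colours has a finite set of states $S=S_1\uplus S_2$. Each state $s$ has its own finite nonempty set $A(s)$ of actions. Each action $a$ has a finitely supported distribution $\delta(a)$ on the *transitions* $C\times S$. At $s\in S_j$, player $j$ chooses $a\in A(s)$, and a colour and a successor are drawn from $\delta(a)$. A probabilistic state is a state with a single action.

**Plays and strategies.** A play is an infinite sequence of states, actions and colours produced in this way. A strategy maps each finite history ending in a state of its player to a distribution on the available actions. It is *pure memoryless* if it always chooses one fixed action at each state. We write $\mathbb E_s^{\sigma,\pi}$ for the expectation from $s$ when player 1 uses $\sigma$ and player 2 uses $\pi$.

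**Payoffs.** A *payoff* over $C$ is a function $f:C^\omega\to\mathbb R$ that is bounded and Borel on $D^\omega$ for each finite $D\subseteq C$. It is *shift-invariant* if $f(cw)=f(w)$ for all $c$ and $w$. Player 1 maximizes its expectation and player 2 minimizes it.

**Optimal strategies.** The *guarantee* of $\sigma$ from $s$ is $\inf_\pi\mathbb E_s^{\sigma,\pi}[f]$. The *value* $\mathrm{val}(s)$ is the supremum of the guarantees. A strategy is *optimal* if its guarantee equals the value at every state. The payoff $f$ is *positional* if player 1 has a pure memoryless optimal strategy in every game graph over $C$. Reachability [Con92] and discounted sums [FV97] are positional.

**Two-level payoffs.** Let $C$ and $B$ be disjoint sets of *upper* and *lower* colours. Let $f$ be a payoff over $C$, and let $g:B^\omega\to[0,1]$ be a payoff over $B$. Fix *padding colours* $c_0,c_1\in C$, possibly equal, with
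$$f(uc_0^\omega)\le f(uc_1^\omega)\qquad\text{for all }u\in C^*.\tag{1}$$
For $w\in(C\cup B)^\omega$, let $u$ and $w'$ be its subsequences of upper and lower colours. Define
$$(f\triangleright g)(w)=\begin{cases}f(u)&\text{if $u$ is infinite},\\ (1-g(w'))\,f(uc_0^\omega)+g(w')\,f(uc_1^\omega)&\text{if $u$ is finite}.\end{cases}$$
If the upper clock stops, the lower payoff thus interpolates between a bad and a good continuation.

For positional $f$, any two colours satisfy (1) in one of their two orders. Otherwise two prefixes would call for opposite choices between $c_0^\omega$ and $c_1^\omega$, and we could let both lead to one state offering that choice.

To obtain the games of [CM10], colour the transitions leaving an upper-level state with its reward, and give all other transitions a single lower colour. Then take $f(r_1r_2\cdots)=(1-\beta)\sum_{k\ge1}\beta^kr_k$, $g=0$ and $c_0=c_1=0$.

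We use two forms of determinacy.

**Theorem 1 (Determinacy).**

(a) [Mar85] *In a deterministic perfect-information game with arbitrary sets of moves and a Borel winning condition, one player has a winning strategy.*

(b) [Mar98, MS98] *For every game graph and payoff $f$, we have $\mathrm{val}(s)=\inf_\pi\sup_\sigma\mathbb E_s^{\sigma,\pi}[f]$.*

## 3 Strategy Complexity

We first describe lower-level games by finite tables. We then study games made of such tables, and finally reduce two-level games to them.

**Lower-level games.** We begin with a consequence of Lévy's zero-one law.

**Lemma 1.** *Let $g$ be shift-invariant. Let $H'$ be a game graph over $B$ in which a pure memoryless strategy $\sigma'$ guarantees at least $t$ from every state. Let $H$ be any game graph. Let $K$ be a set of actions common to $H$ and $H'$, with the same states, owners and distributions, such that $\sigma'$ chooses every player-1 action in $K$. Then, under any strategies in $H$, almost every play that eventually uses only actions of $K$ has a tail with $g\ge t$.*

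**Proof.** In $H'$, under $\sigma'$ and any $\pi$, the conditional expectation of $g$ given any history is at least $t$. By Lévy's law, $g\ge t$ almost surely.

Fix strategies in $H$ and a history $h$ of positive probability that ends in a state of $H'$. In $H'$, let player 2 copy his behaviour after $h$ for as long as it produces actions of $K$. Every finite continuation that uses only $K$ is at least as probable in $H'$ as it is in $H$ given $h$. The same therefore holds for measurable sets of infinite continuations that use only $K$. Those with $g<t$ thus form a null set. There are only countably many $h$. ∎

Add to $B$ an *exit* colour $[t]$ for each real $t$. Let $g^+(w)=t$ if the first exit in $w$ is $[t]$, and let $g^+(w)=g(w)$ if $w$ has no exit. The number $t$ may lie outside the range of $g$.

**Lemma 2.** *If $g$ is shift-invariant and positional, then $g^+$ is positional.*

**Proof.** Let $H$ be a game graph with value function $v$ for $g^+$. Give a transition the value $t$ if its colour is $[t]$, and the value of its successor otherwise. Let $v(a)$ be the expected value of a transition of $a$. By shift-invariance, $v(s)$ is the maximum of $v(a)$ over $A(s)$ for $s\in S_1$, and the minimum for $s\in S_2$.

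Call $a\in A(s)$ *tight* if $v(a)=v(s)$. Call it *inner* if it produces no exit and leads only to states of value $v(s)$. For each value $t$, let $H_t$ consist of the states of value $t$ and their tight actions, where each tight action that is not inner now produces the exit $[t]$.

We claim that every state $s$ has value at least $t$ in $H_t$. Choose $\gamma>0$ such that every non-tight action of player 1 loses at least $\gamma$ in value. Let $\sigma$ guarantee $t-\eta$ from $s$ in $H$, and let $\pi$ be a strategy of player 2 in $H_t$. Play $\sigma$ against $\pi$ in $H$ until the first non-inner action, at time $\theta\le\infty$. Let $p$ be the probability that this action exists and is not tight; it then belongs to player 1.

Player 2 may switch to a nearly optimal strategy after time $\min(\theta,n)$. Letting $n\to\infty$ gives $t-\eta\le t-\gamma p$, so $p\le\eta/\gamma$. He may also switch after time $\theta$, which gives
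$$t-\eta\le\mathbb E[g\cdot 1_{\theta=\infty}]+t\Pr(\theta<\infty).$$
In $H_t$, let player 1 follow $\sigma$ until it asks for a non-tight action, and play arbitrarily from then on. Her expected payoff differs from the right-hand side by at most $p\Delta$, where $\Delta$ bounds the differences between payoffs. Letting $\eta\to0$ proves the claim.

Let $M$ be the supremum of $g$ on $B_0^\omega$, where $B_0\subseteq B$ is finite, nonempty, and contains the non-exit colours of $H$. We choose a pure memoryless strategy $\sigma_t$ in $H_t$ in one of two ways. In each case, $K_t$ denotes the inner actions of $H_t$ that belong to player 2 or are chosen by $\sigma_t$.

1. If $t\le M$, replace each exit of $H_t$ by a transition, with a colour in $B_0$, to a new player-1 state that has a loop for each colour in $B_0$. This game graph is over $B$, and all its values are at least $t$. Let $\sigma_t$ be pure memoryless and optimal in it. By Lemma 1, almost every play of $H$ that eventually uses only $K_t$ has a tail with $g\ge t$.
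2. If $t>M$, the claim shows that reaching an exit has value 1 throughout $H_t$. Let $\sigma_t$ be pure memoryless and optimal for this reachability objective. By the copying argument of Lemma 1, the plays of $H$ that eventually use only $K_t$ form a null set.

Let $\sigma^*$ agree with $\sigma_t$ on the states of value $t$, for every $t$. Under $\sigma^*$ and any $\pi$, let $Z_n$ be the value of the current state, frozen at the exit payoff after the first exit. This is a submartingale with finitely many values, so it is almost surely eventually constant.

Each non-inner action exits or changes the value with probability bounded away from zero. Hence almost every play without an exit eventually uses only $K_t$, where $t=\lim Z_n$. It follows that $g^+\ge\lim Z_n$ almost surely, and $\sigma^*$ is optimal. ∎

Now let $g$ take values in $[0,1]$. Let $H$ be a game graph over $B\uplus X$, where $X$ is a finite set of exit labels. For $\psi:X\uplus\{0,1\}\to\mathbb R$ with $\psi(0)\le\psi(1)$, define the game $H[\psi]$ as follows. A play whose first exit is $y$ pays $\psi(y)$. A play without an exit pays $(1-g)\psi(0)+g\psi(1)$.

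**Lemma 3.** *Let $g$ be shift-invariant and positional. For each state $s$ and pure memoryless strategy $\sigma$ of $H$, there is a finite nonempty set $P(s,\sigma)$ of distributions on $X\uplus\{0,1\}$ such that, for every $\psi$ as above:*

1. *the guarantee of $\sigma$ from $s$ in $H[\psi]$ is $\min_{p\in P(s,\sigma)}p\cdot\psi$;*
2. *the value of $s$ in $H[\psi]$ is $\max_\sigma\min_{p\in P(s,\sigma)}p\cdot\psi$.*

*These distributions give probability zero to exits that are unreachable from $s$.*

**Proof.** Fix $\sigma$ and delete the other actions of player 1. Treat exits as ending the play, and delete the states unreachable from $s$. An *end component* is a nonempty set $K$ of exit-free actions whose states are closed under these actions and strongly connected by them. Almost every play without an exit eventually uses only the actions of one end component [dA97].

Let $z_K\in[0,1]$ be the infimum of $\mathbb E[g]$ over the strategies of player 2 that stay in $K$. It is the same from all states of $K$, because he can move almost surely between them and $g$ is shift-invariant. By Lemma 1, $g\ge z_K$ on almost every exit-free play that eventually stays in $K$.

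Consider the following constraints on a vector $\xi$ indexed by the states:
$$\xi(s')\le\sum_{b\in B,\;t}\delta(a)(b,t)\,\xi(t)+\sum_{y\in X,\;t}\delta(a)(y,t)\,\psi(y)\qquad(a\in A(s')),$$
$$\xi(s')\le(1-z_K)\psi(0)+z_K\psi(1)\qquad(s'\text{ a state of an end component }K).$$
The guarantees of $\sigma$ satisfy them. Conversely, any solution $\xi$, frozen at $\psi(y)$ after an exit $y$, gives a bounded submartingale whose limit is almost surely at most the payoff. So the guarantee from $s$ is the maximum of $\xi(s)$ under these constraints.

The feasible region of the dual linear program lies in a nonnegative orthant and does not depend on $\psi$. The optimum is therefore attained at one of its finitely many vertices. At each vertex the dual objective is $p\cdot\psi$ for some $p\ge0$. Summing the dual equations over all states shows that $p$ has total mass 1. Only reachable exits occur in the constraints. This proves (1) and the last assertion.

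If $\psi(0)<\psi(1)$, then after relabelling the exits the payoff of $H[\psi]$ is an increasing affine image of $g^+$. In that case (2) follows from Lemma 2. Both sides of (2) are continuous in $\psi$, which gives the case $\psi(0)=\psi(1)$. ∎

**Stage systems.** Fix $f$ and a finite set $D\subseteq C$ containing $c_0$ and $c_1$. Rescale $f$ so that $f(D^\omega)\subseteq[0,1]$. The *endings* are the words in the finite set
$$Y=\{cc_j^\omega: c\in D,\ j\in\{0,1\}\},$$
which includes $c_0^\omega$ and $c_1^\omega$.

A *stage system* $\Gamma$ has a finite set $Q$ of *positions*. Its *outcomes* are the pairs in $O=D\times Q$. Each position $q$ has a finite nonempty indexed family $I(q)$ of *rows*, and each row is a finite nonempty set of distributions on $O\uplus Y$. Informally, player 1 picks a row and player 2 picks a distribution in it.

Fix a starting position $q_0$. A *record* is a word $h\in O^*$. We write $\mathrm{col}(h)$ for its colours and $q(h)$ for its last position, with $q(\varepsilon)=q_0$ for the empty record. For $\varphi:O\to\mathbb R$, put
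$$\langle p,\varphi\rangle_h=\sum_{o\in O}p(o)\varphi(o)+\sum_{y\in Y}p(y)f(\mathrm{col}(h)\,y),\qquad T_h\varphi=\max_{i\in I(q(h))}\ \min_{p\in i}\ \langle p,\varphi\rangle_h .$$
The map $T_h$ is monotone, and $T_h(\varphi+d)\le T_h\varphi+d$ for constants $d\ge0$. For a function $L$ on records, write $L_h(o)=L(ho)$.

A *lower certificate* is a function $L:O^*\to[0,1]$ such that, for all records $h$ and all infinite sequences of outcomes,
$$L(h)\le T_hL_h,\qquad \limsup_n L(o_1\cdots o_n)\le f(\mathrm{col}(o_1o_2\cdots)).$$
An *upper certificate* is a bounded function $U:O^*\to\mathbb R$ satisfying the two reverse inequalities, still with $\limsup$. Let $v_\Gamma(q_0)$ be the supremum of $L(\varepsilon)$ over the lower certificates. The zero function is one of them.

Certificates give strategies as follows. Suppose the plays of a game graph are cut by stopping times into *stages*. A stage either ends with an outcome in $O$, or is *final* and contains the rest of the play. Suppose that a play with no final stage pays $f$ of the colours of its outcomes. The *$\varphi$-reward* of a stage is $\varphi(o)$ if its outcome is $o$, and the payoff of the play if the stage is final.

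> **(∗)** If after every record $h$ player 1 secures a conditional expected $L_h$-reward of at least $T_hL_h$, then the expected payoff is at least $L(\varepsilon)$. If in each stage $n\ge1$ player 2 holds the conditional expected $U_h$-reward to at most $T_hU_h+\eta2^{-n}$, then the expected payoff is at most $U(\varepsilon)+\eta$.

To see this, let $Z_n$ be the certificate evaluated at the record after $n$ stages, or the payoff if one of those stages was final. In the first case $Z_n$ is a bounded submartingale whose limit is at most the payoff. In the second case $Z_n+\eta2^{-n}$ is a bounded supermartingale whose limit is at least the payoff.

The next lemma adapts the argument of [Mar98]. It is important below that certificates depend only on outcomes, and not on the choices that produced them.

**Lemma 4.** *For every $\eta>0$ there is an upper certificate with $U(\varepsilon)\le v_\Gamma(q_0)+\eta$.*

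**Proof.** Let $\lambda_0=v_\Gamma(q_0)+\eta/2$. If $\lambda_0\ge1$, take $U=1$. Otherwise consider a deterministic game between players I and II. It maintains a record $h$ and a *promise* $\lambda$, initially $\varepsilon$ and $\lambda_0$. In each round:

- I chooses $\varphi:O\to[0,1]$ with $T_h\varphi\ge\lambda$;
- II chooses $o$ with $\varphi(o)>0$;
- the record becomes $ho$ and the promise becomes $\varphi(o)$.

A player who cannot move loses. Player I wins an infinite run if the lim sup of the promises is at most $f$ of its colours. By Theorem 1(a), one player has a winning strategy.

A winning strategy for I gives a lower certificate. Let $L(h)$ be the promise reached when II plays $h$, and let $L(h)=0$ if II cannot legally do so. Then $L(\varepsilon)=\lambda_0>v_\Gamma(q_0)$, which is impossible. So II has a winning strategy $\tau$.

We attach to some records $h$ a run consistent with $\tau$ whose record is $h$, and we write $\lambda(h)$ for its promise. All other records get $\lambda(h)=1$. The empty record gets the empty run. Suppose $h$ has a run. Let $\ell(o)$ be the infimum of $\varphi(o)$ over the legal moves $\varphi$ to which $\tau$ answers $o$, with $\ell(o)=1$ if there is no such move. If there is one, choose it with $\varphi(o)\le\ell(o)+\eta2^{-|h|-2}$, and attach the extended run to $ho$.

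We have $T_h\ell\le\lambda(h)$. Otherwise put $d=T_h\ell-\lambda(h)>0$. The move $\varphi=\max(\ell-d,0)$ is legal, and $\tau$ answers with some $o$ such that $\varphi(o)>0$. Then $\varphi(o)<\ell(o)$, contradicting the definition of $\ell$.

Thus $T_h\lambda_h\le\lambda(h)+\eta2^{-|h|-2}$. This also holds for records without a run. Hence $U(h)=\lambda(h)+\eta2^{-|h|-1}$ satisfies $T_hU_h\le U(h)$. Along an infinite sequence of outcomes, either $\lambda$ is eventually 1, or the attached runs form an infinite run won by II. In both cases $\limsup U\ge f$. Finally, $U(\varepsilon)=v_\Gamma(q_0)+\eta$. ∎

**Fixing a decision.** Suppose the rows at a position $x$ are partitioned into nonempty families $I^a$ and $I^b$. Let $\Gamma^a$ and $\Gamma^b$ be the systems that keep only the corresponding family at $x$. Their lower certificates are also lower certificates for $\Gamma$, so $v_{\Gamma^a},v_{\Gamma^b}\le v_\Gamma$.

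**Lemma 5.** *Let $f$ be positional. Suppose that no distribution at $x$ gives positive probability to an outcome with position $x$. Then $v_{\Gamma^a}=v_\Gamma$ on all of $Q$, or $v_{\Gamma^b}=v_\Gamma$ on all of $Q$.*

**Proof.** A *reply* at $q$ is a function $\rho$ that selects a distribution $\rho(i)\in i$ from each row $i\in I(q)$. We build a game graph $N$ over $D$ with three kinds of states, each lying *over* a position.

- Player 2 owns the states $(q,i)$, where $q\ne x$ and $i\in I(q)$. An action consists of a distribution $p\in i$ and, for each outcome $o=(c,q')$, a player-1 state $\kappa(o)$ over $q'$. With probability $p(o)$, it produces the colour $c$ and moves to $\kappa(o)$.
- Player 1 owns the states $(q,\rho,\chi)$, where $q\neq x$, $\rho$ is a reply at $q$, and $\chi$ maps $D$ to replies at $x$. An action consists of a row $i\in I(q)$ and, for each outcome $o=(c,q')$ with $q'\ne x$, a row $\kappa(o)\in I(q')$. The outcome $o=(c,q')$ is drawn from $\rho(i)$. The colour is $c$, and the successor is $(q',\kappa(o))$ if $q'\ne x$, and $(x,\chi(c))$ if $q'=x$.
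- Player 1 owns the states $(x,\rho)$, where $\rho$ is a reply at $x$. Their actions are as in the previous case. No $\chi$ is needed, because $q'=x$ has probability zero.

Add two absorbing states that produce $c_0^\omega$ and $c_1^\omega$. In all three cases, drawing an ending $cc_j^\omega$ produces $c$ and moves to the absorbing state for $c_j$. The graph $N$ is finite. We regard each step as a stage, and a step that draws an ending as the start of a final stage. The record can be read from the history.

Every player-1 state over $q$ has value at least $v_\Gamma(q)$. Indeed, let $L$ be a lower certificate from $q$. Player 1 can arrange that the row used after each record $h$ attains the maximum in $T_hL_h$. She chooses it directly at her own states, and one step in advance for the states of player 2. Now apply (∗).

Since $f$ is positional, $N$ has a pure memoryless optimal strategy $\sigma$. Let $i(\rho)$ be the row that it chooses at $(x,\rho)$. Write $\rho=(\rho^a,\rho^b)$ for the restrictions of $\rho$ to the two families. One of the following holds:

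- for every $\rho^a$ there is a $\rho^b$ with $i(\rho^a,\rho^b)\in I^a$;
- for every $\rho^b$ there is a $\rho^a$ with $i(\rho^a,\rho^b)\in I^b$.

If both failed, the two counterexamples together would form a reply whose row lies in neither family. By symmetry, assume the first alternative.

Let $U$ be an upper certificate for $\Gamma^a$ from any position $q$. For each record $h$, choose a reply $\rho_h$ at $q(h)$ that minimizes $\langle p,U_h\rangle_h$ in every row of $\Gamma^a$. If $q(h)=x$, complete it on $I^b$ so that $i(\rho_h)\in I^a$. Define the player-1 state
$$s_h=\begin{cases}(x,\rho_h)&\text{if }q(h)=x,\\ \big(q(h),\ \rho_h,\ c\mapsto\rho_{h(c,x)}\big)&\text{otherwise.}\end{cases}$$

Start $N$ at $s_\varepsilon$. At a state $(q',i)$ with record $h$, let player 2 choose $p=\rho_h(i)$ and $\kappa(o)=s_{ho}$. By induction, any player-1 state visited with record $h$ is $s_h$. Against $\sigma$, the distribution used after $h$ is therefore always $\rho_h(i)$ for a row $i$ of $\Gamma^a$. By (∗), the expected payoff is at most $U(\varepsilon)$. Since $\sigma$ is optimal,
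$$v_\Gamma(q)\le\mathrm{val}_N(s_\varepsilon)\le U(\varepsilon).$$
Lemma 4, applied to $\Gamma^a$, gives $v_\Gamma(q)\le v_{\Gamma^a}(q)$. ∎

**Lemma 6.** *If $f$ is positional, the conclusion of Lemma 5 holds without the assumption on the distributions at $x$.*

**Proof.** Define a system $\widehat\Gamma$ on $Q\times\{1,2,3\}$, and call the second component the *clock*. Each row $i$ at $q$ gives a row at $(q,m)$. This row consists of the distributions $p^\mu$, for $p\in i$ and $\mu:O\to\{1,2,3\}\setminus\{m\}$. Here $p^\mu$ draws from $p$, attaches the clock $\mu(o)$ to an outcome $o$, and leaves endings unchanged. So player 2 chooses the next clock, and must change it.

A lower certificate for $\Gamma$ gives one for $\widehat\Gamma$ by ignoring the clocks. Hence $v_{\widehat\Gamma}(q,m)\ge v_\Gamma(q)$.

No position of $\widehat\Gamma$ can follow itself. We may therefore apply Lemma 5 successively at $(x,1)$, $(x,2)$ and $(x,3)$. The resulting system $\widetilde\Gamma$ keeps just one of the two families at each of these positions, and $v_{\widetilde\Gamma}=v_{\widehat\Gamma}$. Two distinct clocks $m,m'$ keep the same family, say $I^a$.

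Let $\widetilde L$ be a lower certificate for $\widetilde\Gamma$ from $(q,m)$. For a record $h$ of $\Gamma$, obtain $\tilde h$ by attaching the clocks $m',m,m',\dots$ to its outcomes. Put $L(h)=\widetilde L(\tilde h)$.

The rows available after $\tilde h$ are exactly those coming from the rows of $\Gamma^a$ at $q(h)$. Restricting $\mu$ to the constant map that continues the alternation can only increase the minimum in each row. So $L(h)\le T_hL_h$ in $\Gamma^a$. The condition on infinite sequences is inherited from $\widetilde L$. Thus $L$ is a lower certificate for $\Gamma^a$, and for every $q$,
$$v_{\Gamma^a}(q)\ge v_{\widetilde\Gamma}(q,m)\ge v_\Gamma(q).\qquad ∎$$

**Two-level games.** We can now prove the main result.

**Theorem 2.** *Let $f$ be a positional payoff, let $g:B^\omega\to[0,1]$ be a shift-invariant positional payoff, and let $c_0,c_1$ satisfy (1). Then $f\triangleright g$ is positional.*

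**Proof.** Let $G$ be a game graph over $C\cup B$. We use induction on its number of actions. If player 1 has no choices, there is nothing to prove. Otherwise choose $x\in S_1$ and split $A(x)$ into nonempty sets $A^a$ and $A^b$, giving subgraphs $G^a$ and $G^b$. It suffices to show that one of them has the same values as $G$ at all states.

Let $D$ consist of $c_0$, $c_1$ and the upper colours of $G$. Let $E=D\times S$ and $Q=E\uplus\{x\}$. We use two lower-level game graphs. In $H$, every upper transition $e\in E$ of $G$ becomes an exit labelled $e$. The graph $H^x$ is the same, except that the actions of $x$ are replaced by an immediate exit labelled $x$. Let $P$ and $P^x$ be the sets that Lemma 3 provides for them.

*Cutting plays into stages.* An initial segment lasts until the play is at $x$ or takes an upper transition. This gives the first position. Position $e=(c,t)$ means that $e$ has just been taken, and that its colour has not yet been entered in the record.

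- A stage from $e=(c,t)$ runs from $t$ until the play is at $x$ or takes another upper transition $e'$. Its outcome is $(c,x)$ or $(c,e')$, respectively. It has length zero if $t=x$.
- A stage from $x$ runs until an upper transition $e$ is taken, possibly revisiting $x$ on the way. It then continues as a stage from $e$.

A stage that does not end is final. Every other stage records exactly one upper colour. So a play with infinitely many stages pays $f$ of the colours of its outcomes.

*The system $\Gamma$.* At $e=(c,t)$ there is one row for each pure memoryless strategy $\sigma$ of $H^x$. It is $P^x(t,\sigma)$, with each label $q\in Q$ renamed $(c,q)$ and each $j\in\{0,1\}$ renamed $cc_j^\omega$.

At $x$ there is one row for each pure memoryless strategy $\sigma$ of $H$ and each choice of rows $i_e\in I(e)$ for $e\in E$. It consists of the distributions
$$\sum_{e\in E}p(e)\,p_e+p(0)\,\mathbf 1_{c_0^\omega}+p(1)\,\mathbf 1_{c_1^\omega},\qquad p\in P(x,\sigma),\quad p_e\in i_e,$$
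where $\mathbf 1_y$ is the point mass at $y$. Put this row in $I^a$ if $\sigma(x)\in A^a$, and in $I^b$ otherwise. The same construction applied to $G^a$ and $G^b$ gives $\Gamma^a$ and $\Gamma^b$.

*The value of a stage.* We check that the stage after a record $h$, played for its $\varphi$-reward, has value $T_h\varphi$. By shift-invariance, earlier lower colours do not affect $g$. A stage from $e=(c,t)$ is therefore the game $H^x[\psi]$ from $t$, where
$$\psi(q)=\varphi(c,q),\qquad\psi(j)=f(\mathrm{col}(h)\,c\,c_j^\omega).$$
By (1), $\psi(0)\le\psi(1)$. Lemma 3 gives the value
$$V_e=\max_{i\in I(e)}\min_{p\in i}\langle p,\varphi\rangle_h.$$

A stage from $x$ has the value of $H[\psi']$ at $x$, where $\psi'(e)=V_e$ and $\psi'(j)=f(\mathrm{col}(h)c_j^\omega)$. By Lemma 3, this is $\max_\sigma\min_{p\in P(x,\sigma)}p\cdot\psi'$. It equals $T_h\varphi$, because the weights $p(e)$ are nonnegative and the $i_e$ and $p_e$ are chosen separately for each $e$.

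In both cases player 1 can attain the value of the stage. By Theorem 1(b), player 2 can approach it within any positive error.

*The value of the game.* By (∗) and Lemma 4, each player can enforce $v_\Gamma(q)$, up to an arbitrarily small error, once the first position $q$ is reached. The initial segment is played in $H^x$. Hence
$$\mathrm{val}_G(s)=\mathrm{val}_{H^x[\psi_\Gamma]}(s),\qquad\text{where }\psi_\Gamma(q)=v_\Gamma(q),\quad\psi_\Gamma(j)=f(c_j^\omega).\tag{2}$$
The same formula holds for $G^a,\Gamma^a$ and for $G^b,\Gamma^b$, with the same graph $H^x$. By Lemma 6, one of $G^a$ and $G^b$ has the values of $G$ at every state. ∎

**Corollary 1.** *Let $g:B^\omega\to[0,1]$ be a shift-invariant payoff, and assume (1).*

(a) *If $f(c_0^\omega)<f(c_1^\omega)$, then $f\triangleright g$ is positional if and only if both $f$ and $g$ are.*

(b) *If $f,-f,g,-g$ are positional, then both players have pure memoryless optimal strategies for $f\triangleright g$.*

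**Proof.** On graphs with only upper colours, the payoff is $f$. On graphs with only lower colours, under the hypothesis of (a), it is an increasing affine image of $g$. Together with Theorem 2, this gives (a). For (b), note that $-(f\triangleright g)=(-f)\triangleright(1-g)$, with the padding colours exchanged. ∎

Part (b) contains the memoryless determinacy theorem of [CM10].

**Many levels.** Let $g_1,\dots,g_k$ be shift-invariant payoffs over disjoint sets $B_1,\dots,B_k$. Their *hierarchical product* [Gim07] takes the least $j$ such that colours of $B_j$ occur infinitely often, and applies $g_j$ to the subsequence of those colours. It is again shift-invariant.

**Corollary 2.** *The hierarchical product of shift-invariant payoffs $g_1,\dots,g_k$ is positional if and only if every $g_j$ is positional.*

**Proof.** Necessity follows by considering graphs over a single $B_j$. For sufficiency, restrict to the finitely many colours of a given graph, and rescale all the payoffs into $[0,1]$ by one increasing affine map. By induction, the product $g'$ of $g_2,\dots,g_k$ is positional. By Lemma 2, so is $g_1^+$. Apply Theorem 2 to $g_1^+\triangleright g'$ with padding colours $[0]$ and $[1]$. On words without exits, this payoff is the hierarchical product. ∎

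The lower payoff in Theorem 2 may therefore itself have any finite number of levels.

**Finite memory.** Let $\mathcal M$ be a finite deterministic automaton over $C$ with initial state $m_0$. An *$\mathcal M$-strategy* chooses an action as a function of the current state and of the state reached by $\mathcal M$ on the upper colours seen so far.

**Theorem 3.** *Suppose every game graph over $C$ has an optimal $\mathcal M$-strategy for $f$. Let $g:B^\omega\to[0,1]$ be shift-invariant and positional, and assume (1). Then every game graph over $C\cup B$ has an optimal $\mathcal M$-strategy for $f\triangleright g$.*

**Proof.** Take the product of the graph with $\mathcal M$, updating the automaton only on upper transitions. Call the states $(s,m_0)$ *initial*. They have the values of the original graph, so it suffices to find a pure memoryless strategy that is optimal from all of them.

Follow the induction in Theorem 2, with $x=(s,m)$. Let $Q_0$ be the set of first positions reachable from initial states. Consider a record from $Q_0$ to $x$ in which each outcome has positive probability under some available distribution. By the last assertion of Lemma 3, it comes from a path from an initial state to $x$. Its colours therefore drive $\mathcal M$ to $m$. This remains true after adding clocks or deleting rows.

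In Lemma 5, positionality was used only to make the row chosen at $(x,\rho)$ a function of $\rho$. Take instead an optimal $\mathcal M$-strategy in $N$, and let $i(\rho)$ be its choice with memory $m$. The proof then gives the conclusion of Lemma 5 at the starting positions under consideration. Applying this with starting positions $Q_0\times\{1,2,3\}$ gives the conclusion of Lemma 6 on $Q_0$. At an initial state, formula (2) depends only on the restriction of $v_\Gamma$ to $Q_0$. This completes the induction. ∎

**Limits of the theorem.** Three examples show that the remaining assumptions cannot simply be dropped.

*Example 1 (random colours).* Call a graph *separated* if each state has either a single action or only deterministic actions. It is not enough to assume that $f$ is positional on separated graphs, even for a conclusion about separated graphs.

Let $C=\{0,1,2\}$ and $f(d_1d_2\cdots)=2d_1+u_{d_1}(d_2)$, where
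$$u_d(0)=0,\qquad u_d(1)=(d+1)/4,\qquad u_d(2)=1.$$
In a separated graph, it is optimal to take an action with the largest colour $d$, breaking ties by the value of $u_d$ on the next step. This strategy is memoryless.

Now let chance produce the upper colour 0 or 2 and move to a player-1 state. From there, one lower transition leads to a sure colour 1, and another leads to a fair lottery between 0 and 2. The lottery is strictly better after 0 and strictly worse after 2. So memory is needed, although the lower payoff can be constant.

*Example 2 (shift-invariance).* Let $C$ and $B$ be disjoint copies of $\{0,\frac12,1\}$, with $c_0=0$ and $c_1=1$. Let both $f$ and $g$ pay the first letter. Both are positional. Chance produces the lower colour 0 or 1 with equal probability. Player 1 then either enters an absorbing lower state or produces the upper colour $\frac12$. The value is $\frac34$, while every memoryless strategy obtains $\frac12$.

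*Example 3 (finiteness).* Let $f$ be discounted, with padding 0, and take lower states $1,2,3,\dots$. At state $n$, player 1 may move to $n+1$ or gamble. The gamble enters an upper loop of reward 1 with probability $1-1/n$, and an upper loop of reward 0 otherwise. No strategy attains the value.

## 4 Conclusion

In finite turn-based stochastic games with colours on random transitions, separating time scales does not force the maximizer to use more memory. This holds for every positional upper payoff and every finite hierarchy of shift-invariant positional lower payoffs. It also holds when the upper payoff uses a fixed finite automaton as memory.

The auxiliary games in the proof can be very large, so the argument gives no efficient algorithm. We leave open whether polynomial-time algorithms for the individual levels always yield one for the hierarchy.
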